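# SUPERPOLYNOMIAL GROWTH OF THE NUMBER OF FOLDS IN SPLITTING ALGORITHMS WITH ITERATED FOLDINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On polyhedral problems, the operator $\mathcal F$ behind the Douglas-Rachford and Peaceman-Rachford methods is a folding, that is, a non-expansive piecewise isometry. Lenoir and Mahey accelerate these methods with the powers $\mathcal F^L$. We ask how many folds these powers can have near a solution. A theorem of Buzzi implies that this number is subexponential in $L$. We show that it need not be polynomial. For one homogeneous linear feasibility problem, with real data and in a large fixed dimension, $\mathcal F^L$ has at least $\exp(L^\gamma)$ folds for some $\gamma>0$ and all large $L$. All of them meet at a degenerate fixed point. The example also gives a continuous, non-invertible piecewise isometry of a cube whose complexity satisfies the same lower bound.

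*Mathematics Subject Classification.* 47H09, 37B10, 65K05.

*Key words and phrases.* Operator splitting, foldings, piecewise isometries, complexity.

## 1. Introduction

Our starting point is the linear feasibility problem

$$\text{Minimize}\quad \sum_{i=1}^n F_i(y_i)+C(y),\qquad F_i=\delta_{[0,+\infty[},\quad C=\delta_{\mathcal A},\tag{1}$$

where $\mathcal A$ is a linear subspace of $\mathbb R^n$ and $\delta$ denotes an indicator function. It is a basic instance of the separable model studied by Lenoir and Mahey [10]. With $F=\sum F_i$, the Peaceman-Rachford method iterates the product $\mathcal F=N_C\circ N_F$ of two generalized reflections, and the Douglas-Rachford method iterates $\frac12(I+\mathcal F)$ [11]. For polyhedral data, $\mathcal F$ is a *folding* in the sense of Lawrence and Spingarn [9]: it is non-expansive, and it is isometric on each cell, or *fold*, of a polyhedral subdivision.

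The acceleration proposed in [10] skips averaging steps, and thus uses the operators $\frac12(I+\mathcal F^L)$. Near a fixed point where $\mathcal F$ is differentiable, $\mathcal F^L$ is a single isometry, whose rotation angles are those of $\mathcal F$ multiplied by $L$. At a degenerate fixed point several folds meet, and every new application of $\mathcal F$ may cut them again. How many folds can $\mathcal F^L$ have there? This is the number of linear pieces of the accelerated step. It also bounds from below the number of sequences of active sets that $L$ Peaceman-Rachford iterations can produce.

Exponential growth is easy to obtain when the maps may expand distances [12], or when a different folding is allowed at each step [13]. Iterating one piecewise isometry is much more restrictive. Subexponential growth was proved by Katok for polygonal billiards [8], by Gutkin and Haydn for polygon exchanges [6], and by Buzzi for piecewise isometries in any dimension [3]. Polynomial bounds are known for structured families, such as polygonal outer billiards [7]. We know of no earlier example of superpolynomial growth for a Euclidean piecewise isometry with finitely many polyhedral pieces, even a discontinuous one.

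We construct such an example within problem (1). Section 2 states the result. Section 3 gives a sequence of rotations and folds of $\mathbb R^4$, taken from a finite list, which identifies very many points. It uses the contraction of commutators familiar from the Solovay-Kitaev algorithm [5]. The main difficulty is then to make one continuous map perform this sequence. Section 4 describes the sequence by an automaton and polynomial equations. Section 5 shows that one rotation and one fold can signal the solutions of such equations in the right order. Section 6 assembles these parts.

## 2. Technical background

For problem (1), the generalized reflections are $N_F(s)=|s|$, taken componentwise, and the orthogonal reflection $N_C=R_{\mathcal A}$ across $\mathcal A$. Hence

$$\mathcal F(s)=R_{\mathcal A}|s|.\tag{2}$$

This operator is positively homogeneous, so it is its own semi-derivative at the fixed point $0$.

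At every point, $\mathcal F^L$ agrees with one of finitely many orthogonal maps $O$. The *folds* of $\mathcal F^L$ are the sets $\{s:\mathcal F^L(s)=Os\}$ that have a non-empty interior. They are closed cones covering $\mathbb R^n$, and we denote their number by $\nu(\mathcal F^L)$. Since $\mathcal F^L$ is injective on each fold, no point has more than $\nu(\mathcal F^L)$ preimages.

Consider also a self-map of a polytope which is an isometry on each cell of a finite subdivision into polytopes. Its *complexity* $\mathrm{comp}(L)$ is the number of sequences of $L$ open cells visited in succession by some orbit.

**Theorem 2.1** (Buzzi [3]). *Every such map, invertible or not, satisfies $\log \mathrm{comp}(L)=o(L)$.*

Our main result goes in the opposite direction.

**Theorem 2.2.** *There exist an integer $n$, a linear subspace $\mathcal A\subset\mathbb R^n$ and $\gamma>0$ such that the operator (2) has the following property. For every sufficiently large $L$, some point has at least $\exp(L^\gamma)$ preimages under $\mathcal F^L$.*

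**Corollary 2.1.** *For this operator and all large $L$,*

$$\exp(L^\gamma)\leqslant\nu(\mathcal F^L)\leqslant\exp(o(L)).$$

*Moreover, there is a continuous piecewise isometry of $[-1,1]^n$, with finitely many polytopal cells, such that $\mathrm{comp}(L)\geqslant\exp(L^\gamma)$ for all large $L$.*

*Proof.* The lower bound on $\nu$ follows from Theorem 2.2. Let $\Theta$ act on each coordinate by the $4$-periodic zigzag with slopes $\pm1$ which is the identity on $[-1,1]$. Then $\Theta\circ\mathcal F$ is a continuous piecewise isometry of the cube. It agrees with $\mathcal F$ on the unit ball, which is invariant.

The interior of each fold of $\mathcal F^L$ contains a point of the open unit ball whose first $L$ iterates avoid the cell boundaries, because the exceptional points form a null set. The cells visited determine the isometry with which $\mathcal F^L$ agrees near that point, and hence the fold. Thus $\nu(\mathcal F^L)\leqslant \mathrm{comp}(L)$, and Theorem 2.1 gives the upper bound. □

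For a unit vector $e$ of a Euclidean space, the *simple fold* $\phi_e$ replaces the coordinate along $e$ by its absolute value:

$$\phi_e(u)=u+2\max\{-\langle e,u\rangle,0\}\,e .$$

A *circuit* is a finite composition of simple folds and orthogonal maps. Circuits are positively homogeneous and preserve the norm. A circuit on one factor of a product space, extended by the identity on the other factor, is again a circuit.

## 3. Stacking folds with commutators

We identify $\mathbb R^4$ with the quaternions $\mathbb H$ and put $f=\phi_{\mathbf k}$. The commutator $[g,h]=ghg^{-1}h^{-1}$ of two unit quaternions satisfies

$$[g,h]-1=(gh-hg)(hg)^{-1}=2(\operatorname{Im}g\times\operatorname{Im}h)(hg)^{-1}.\tag{3}$$

Let $c=(1+\mathbf k)/\sqrt2$ and $\omega=(\mathbf i+\mathbf k)/\sqrt2$. Conjugation by $c$ sends $\mathbf i$ to $\mathbf j$ and $\mathbf j$ to $-\mathbf i$. Conjugation by $\omega$ exchanges $\mathbf i$ and $\mathbf k$. We define

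$$G(h)=[h,chc^{-1}],\qquad \Sigma(h)=\omega\,[G(h),\mathbf i]\,\omega^{-1}.$$

We call $h$ *flat of angle* $\alpha\in\,]0,\pi[$ if $h=\cos\alpha+u\sin\alpha$ for a unit vector $u\in span(\mathbf i,\mathbf j)$.

**Lemma 3.1.** *Let $h$ be flat of angle $\alpha\leqslant1/20$, and let $\eta=2\sin^2\alpha$. Then*

i) *$G(h)=1+\eta\,\mathbf k v$, where $|v|=1$ and $\operatorname{Re}v=\cos^2\alpha$;*

ii) *$\Sigma(h)$ is flat, and its angle $\alpha'$ satisfies $0.99\leqslant\alpha'/(4\alpha^2)\leqslant1.01$.*

*Proof.* Put $h'=chc^{-1}$. The imaginary parts of $h$ and $h'$ are orthogonal, and their cross product is $\mathbf k\sin^2\alpha$. So (3) gives i) with $v=(h'h)^{-1}$.

Write $G=G(h)$. Since $G\mathbf iG^{-1}$ is purely imaginary, the imaginary part of $[G,\mathbf i]=(G\mathbf iG^{-1})\mathbf i^{-1}$ is orthogonal to $\mathbf i$. Hence that of $\Sigma(h)$ is orthogonal to $\mathbf k$. By i), $\langle G,\mathbf k\rangle=\eta\cos^2\alpha$ and $|\operatorname{Im}G|\leqslant\eta$. Formula (3) now gives

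$$2\sin(\alpha'/2)=|\Sigma(h)-1|=2|\operatorname{Im}G\times\mathbf i|\in[\sin^2 2\alpha,\ 4\sin^2\alpha].$$

For $\alpha\leqslant1/20$, this implies ii). □

We now set

$$W_0(h)=\Sigma(\Sigma(h^2)),\qquad W_1(h)=\Sigma(\Sigma(h)),\qquad h_0=\cos\tfrac1{40}+\mathbf i\sin\tfrac1{40}.$$

Let $m\geqslant2$ and $M=2^{m-1}$. We denote by $h_1,\dots,h_M$ the quaternions

$$W_{\epsilon_1}\circ\dots\circ W_{\epsilon_{m-1}}(h_0),\qquad \epsilon\in\{0,1\}^{m-1},$$

listed by increasing value of $\sum_l\epsilon_l2^l$. The *$l$-th stage* is the map $z\mapsto f\big(z\,G(h_l)^{-1}\big)$.

**Proposition 3.1.** *There is a set $\Omega$ of $2^M$ unit quaternions which all have the same image after the stages $1,\dots,M$ are applied in this order.*

*Proof.* By Lemma 3.1, $W_0$ and $W_1$ preserve the set of flat quaternions of angle at most $1/40$. For a flat $h$ of angle $\alpha$, put $\lambda(h)=-\log_2(4\alpha)$. In the range considered, squaring $h$ decreases $\lambda$ by $1$, and $\Sigma$ doubles $\lambda$ up to an error of $0.02$. Therefore

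$$|\lambda(W_\epsilon(h))-4(\lambda(h)-1+\epsilon)|\leqslant\tfrac12\qquad(\epsilon=0,1).$$

Compare the computations of $h_l$ and $h_{l+1}$ from $h_0$. At the first step where they differ, the former uses $W_0$ and the latter $W_1$. This creates a gap $\Delta\geqslant3$ between the values of $\lambda$. Each later step replaces $\Delta$ by at least $4(\Delta-1)-1\geqslant\Delta$. So the angles satisfy $\alpha_{l+1}\leqslant\alpha_l/8$, and the numbers $\eta_l=2\sin^2\alpha_l$ satisfy

$$\eta_{l+1}\leqslant\eta_l/5,\qquad \eta_1\leqslant1/800 .$$

Let $z^*$ be obtained from $z$ by changing the sign of its $\mathbf k$-coordinate. Define

$$\Omega_M=\{\cos(\eta_M/4)+\mathbf k\sin(\eta_M/4)\},\qquad \Omega_{l-1}=\{zG(h_l),\ z^*G(h_l):z\in\Omega_l\}.$$

We have $|z^*-1|=|z-1|$, and multiplication by $G(h_l)$ moves a unit quaternion by $\eta_l$. So all these points lie within $\eta_M+\sum_l\eta_l<1/4$ of $1$.

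We claim that $0<\langle z,\mathbf k\rangle\leqslant\eta_l/4$ on $\Omega_l$ for $l\geqslant1$. This holds for $l=M$. Assume it for some $l\geqslant2$, and let $y$ be $z$ or $z^*$ with $z\in\Omega_l$. By Lemma 3.1, $yG(h_l)=y+\eta_l\,y\mathbf kv$, where

$$|y\mathbf kv-\mathbf k|\leqslant|y-1|+|v-1|\leqslant\tfrac12 .$$

Thus $\langle y\mathbf kv,\mathbf k\rangle\in[\frac12,1]$, and $\langle yG(h_l),\mathbf k\rangle\in[\eta_l/4,\,5\eta_l/4]$. This proves the claim for $l-1$.

By the claim, the points $z$ and $z^*$, for $z\in\Omega_l$, are all distinct, and $f(z)=f(z^*)=z$. So the $l$-th stage maps $\Omega_{l-1}$ two-to-one onto $\Omega_l$. We take $\Omega=\Omega_0$. □

## 4. A program for the stages

### 4.1. Substitutions

Consider the alphabet

$$\mathcal L=\{S,\ X^{\pm1},\ 1,\ c^{\pm1},\ \omega^{\pm1},\ \mathbf i^{\pm1},\ f\}.$$

Each letter $A$ acts on $\mathbb H$ by a circuit $f_A$. The letter $S$ acts as the identity and $f$ as the fold. The letters $X^{\pm1}$ act by right multiplication by $h_0^{\pm1}$, and the other letters by right multiplication by themselves. Words act from left to right.

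We regard $W_0(X)^{\pm1}$, $W_1(X)^{\pm1}$ and $V=G(X)^{-1}f$ as words. We fix an odd prime $B$ larger than their lengths and pad them with the letter $1$ to length $B$. For $0\leqslant\epsilon<B$, define a substitution $\sigma_\epsilon:\mathcal L\to\mathcal L^B$ by the following rules:

- $\sigma_0(S)=V$;
- for $\epsilon\in\{0,1\}$, $\sigma_\epsilon(X^{\pm1})=W_\epsilon(X)^{\pm1}$, and $\sigma_\epsilon(A)=A1\cdots1$ if $A\notin\{S,X^{\pm1}\}$;
- $\sigma_\epsilon(A)=1\cdots1$ in all other cases.

Let $K=B^m$. For $0\leqslant t<K$, write $t=\sum_{l=0}^{m-1}t_lB^l$ in base $B$, and form the word of length $K$

$$\Gamma_t=\sigma_{t_{m-1}}\circ\dots\circ\sigma_{t_0}(S).$$

If $t_0=0$ and the other digits belong to $\{0,1\}$, then $\Gamma_t$ acts as the stage associated with $(t_1,\dots,t_{m-1})$. Otherwise it consists of letters $1$. Consequently, the word $\Gamma_0\Gamma_1\cdots\Gamma_{K-1}$ performs the $M$ stages in order.

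### 4.2. An automaton

As in Cobham's description of substitutive sequences [4], the letters of $\Gamma_t$ can be computed from digits. We number the letters of a word from $0$. To find letter number $p=\sum_{l=0}^{m-1}p_lB^{m-1-l}$ of $\Gamma_t$, start from $A=S$. Then, for $l=0,\dots,m-1$, replace $A$ by letter number $p_l$ of $\sigma_{t_l}(A)$.

A *configuration* consists of a state $(A,b)\in\mathcal S=\mathcal L\times\{0,1\}$ and a unit quaternion $z$. The set of *instructions* is $\mathcal I=\{0,\dots,B-1\}^2\cup\{\#,\,!\}$. They act as follows:

- $\#$ sets $b=0$.
- $(\epsilon,\zeta)$ does nothing if $b=1$. If $b=0$, it replaces $A$ by letter number $\zeta$ of $\sigma_\epsilon(A)$ and sets $b=1$.
- $!$ replaces $z$ by $f_A(z)$ and resets the state to $(S,0)$.

Every instruction is idempotent: repeating it immediately has no further effect.

The *program of order $m$* has positions $w=1,\dots,2K^3$. Odd positions carry $\#$. An even position is written

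$$w=2(tK^2+pK+\tau+1),\qquad 0\leqslant t,p,\tau<K.\tag{4}$$

It carries $(t_l,p_l)$ if $\tau=B^l$ with $0\leqslant l<m$. It carries $!$ if $\tau=K-1$, and it is blank otherwise.

For each pair $(t,p)$ in turn, the program computes letter number $p$ of $\Gamma_t$ and applies it to $z$. Proposition 3.1 therefore yields the next statement.

**Proposition 4.1.** *The program of order $m$ sends the $2^M$ configurations $((S,0),z)$, $z\in\Omega$, to a single configuration. This remains true if each instruction is repeated any positive number of times.*

### 4.3. Polynomial equations

We call a polynomial $P(x_2,\dots,x_D)$ *$N$-admissible* if it satisfies three conditions:

- it has degree at most $4$ and integer coefficients of absolute value at most $N^2$;
- it is non-negative on $\mathbb R^{D-1}$;
- each of its integer zeros satisfies $x_D\geqslant1$ and $|x_i|\leqslant N$ for all $i$.

We write $E(P)$ for the set of values of $x_D$ at these zeros. The index $1$ is kept for an extra variable in Section 5. The next lemma gives a Diophantine description with bounded unknowns, of the kind studied in [1].

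**Lemma 4.1.** *There is an integer $D\geqslant2$ with the following property. For all large $m$ and every $a\in\mathcal I$, the set of positions carrying $a$ is $E(P_a)$ for some $K^4$-admissible polynomial $P_a(x_2,\dots,x_D)$.*

*Proof.* The positions carrying $\#$ are described by $w=2w'+1$ with $0\leqslant w'<K^3$. Those carrying $!$ are described by (4) and $\tau=K-1$. For $(\epsilon,\zeta)$, we use (4) together with

$$B\tau\tau'=K,\qquad t=(Bt'+\epsilon)\tau+t'',\qquad p=(Bp'+\zeta)\tau'+p'',$$

where $0\leqslant t''<\tau$ and $0\leqslant p''<\tau'$. Since $B$ is prime, the first equation means that $\tau=B^l$ and $\tau'=B^{m-1-l}$ for some $l$. The other two then mean that $t_l=\epsilon$ and $p_l=\zeta$.

By Lagrange's theorem, each integer inequality $Y\geqslant0$ can be replaced by an equation expressing $Y$ as a sum of squares of four new unknowns. The resulting equations have degree at most $2$ and coefficients $O(K^3)$. All their integer solutions are $O(K^3)$. We add unknowns constrained to be zero, so that all the systems have the same number of unknowns. Finally, we let $P_a$ be the sum of the squares of the equations, with $x_D=w$. □

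## 5. A clock made of one rotation and one fold

The integers $B$ and $D$ are now fixed. For $j\geqslant0$, put

$$m_j=(D+4)^j,\qquad N_j=B^{4m_j},\qquad Q_j=N_j^{20},$$

so that $Q_{j+1}=Q_j^{D+4}$. When $j$ is fixed, we write $N$ and $Q$ for $N_j$ and $Q_j$. We divide the times $0\leqslant k<(N+\frac12)Q^D$ into *periods* $w=0,\dots,N$, where period $w$ is defined by $|k/Q^D-w|<\frac12$.

**Proposition 5.1.** *There exist a Euclidean space $\mathcal E$, an orthogonal map $U$ of $\mathcal E$ and a unit vector $e\in\mathcal E$ with the following property. For every large $j$ and every $N_j$-admissible polynomial $P$, there is $u^0\in\mathcal E$ such that the sequences*

$$u^{k+1}=U\phi_e(u^k),\qquad s_k=\langle e,u^k\rangle$$

*satisfy:*

i) *$s_k\neq0$ throughout the periods $0,\dots,N_j$;*

ii) *for $0\leqslant w\leqslant N_j$, period $w$ contains a time with $s_k<0$ if and only if $w\in E(P)$.*

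The proof combines two classical ideas. The rotation is almost periodic at a sequence of scales, as in the constructions of Anosov and Katok [2], and this makes it enumerate integer vectors. The fold acts through many shallow reflections, so it follows the running minimum of a signal, like a Skorokhod reflection [14].

*Proof.* **The rotation.** Set

$$\theta_i=\sum_{j\geqslant0}Q_j^{-(i+1)}\quad(0\leqslant i\leqslant D),\qquad \Lambda=\{\mu\in\mathbb Z^{D+1}:\|\mu\|_1\leqslant4\}.$$

Let $\mathcal E=\mathbb C^\Lambda$ with its real inner product. Let $U$ rotate the coordinate $\mu$ through the angle $2\pi\langle\mu,\theta\rangle$, and let $e=|\Lambda|^{-1/2}(1,\dots,1)$. Every real trigonometric polynomial of degree at most $4$ in $2\pi k\theta_0,\dots,2\pi k\theta_D$ has the form $k\mapsto\langle e,U^ku\rangle$ for some $u\in\mathcal E$.

Fix a large $j$. The constants in $O(\cdot)$ below depend only on $D$. In the series for $\theta_i$, the terms before the $j$-th are integer multiples of $B/Q$. The terms after it contribute at most $2Q^{-3}$ to $k\theta_i$, since $k<Q^{D+1}$.

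In particular, $k\theta_0$ is within $2Q^{-3}$ of $k(1+Bb)/Q$, for an integer $b$ independent of $k$. The number $1+Bb$ is prime to $Q$. Hence

$$\operatorname{dist}(k\theta_0,\mathbb Z)\geqslant\frac1{2Q}\quad\text{if } Q\nmid k.\tag{5}$$

If $Q\mid k$, we write $k=\sum_{i=1}^Dx_iQ^i$ with integers $|x_i|<Q/2$. This expansion is unique because $Q$ is odd. The time $k$ lies in period $x_D$, so $0\leqslant x_D\leqslant N$. Moreover, for $0\leqslant i\leqslant D$,

$$k\theta_i\equiv\xi_i/Q\pmod 1,\qquad \xi_i=\sum_{l=1}^{i}x_lQ^{l-i}+O(Q^{-2}).\tag{6}$$

We call $k$ *central* if $Q\mid k$ and $|x_i|\leqslant N^3$ for all $i$.

**The signal.** Define

$$Y_i=\frac Q{2\pi}\sin(2\pi k\theta_i),\qquad Z_i=\frac{Q^2}{\pi^2}\sin^2(\pi k\theta_i),$$

$$\varphi(k)=N^2P(Y_2,\dots,Y_D)+N^{-4}\sum_{i=1}^DZ_i+Q^2Z_0-Y_D+\tfrac12 .$$

Suppose first that $k$ is not central. We use the inequality $|\sin\pi t|\geqslant2\operatorname{dist}(t,\mathbb Z)$.

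- If $Q\nmid k$, then (5) gives $Z_0\geqslant\pi^{-2}$, whereas $|Y_D|\leqslant Q$.
- If $Q\mid k$, then some $|x_i|\geqslant N^3+1$. Since $|\xi_l-x_l|\leqslant1$ for every $l\geqslant1$, we get $Z_i\geqslant4N^6/\pi^2$, whereas $|Y_D|\leqslant N+1$.

As $P\geqslant0$, both cases give

$$\varphi(k)\geqslant N^2/3 .\tag{7}$$

If $k$ is central, (6) gives $Y_i=x_i+O(N^3/Q)$ and $Z_i=x_i^2+O(N^6/Q)$ for $i\geqslant1$, together with $Q^2Z_0=O(Q^{-2})$. The gradient of $N^2P$ is $O(N^{13})$ on the relevant box. Since $Q=N^{20}$, we obtain

$$\varphi(k)=\psi(x)+O(1/N),\qquad \psi(x)=N^2P(x_2,\dots,x_D)+N^{-4}\|x\|^2-x_D+\tfrac12 .\tag{8}$$

Choose $u$ with $\langle e,U^ku\rangle=\varphi(k)$ for all $k$. For any initial point $u^0$, the number $s_k$ has the form $\langle e,Ou^0\rangle$, where $O$ is one of at most $2^k$ orthogonal maps. So i) holds outside finitely many hyperplanes. We take $u^0$ outside them, with $\|u^0-u\|\leqslant1/N$.

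**The reflections.** Call $k$ an *event* if $s_k<0$. Put $d_k=\max\{-s_k,0\}$ and $\ell_k=2\sum_{k'<k}d_{k'}$. The recursion gives

$$s_k=\langle e,U^ku^0\rangle+2\sum_{k'<k}d_{k'}\langle e,U^{k-k'}e\rangle .\tag{9}$$

We prove by induction on $k$ the following assertion:

$$\text{if $k$ is an event, then $k$ is central, }\ P(x_2,\dots,x_D)=0,\ \text{ and }\ \ell_{k+1}\leqslant x_D-\tfrac14 .\tag{10}$$

Assume (10) at all earlier times. Then $0\leqslant\ell_k\leqslant N$. If $k$ is not central, (7) and (9) give $s_k>0$.

If $k$ is central, (6) gives $\langle e,U^{k-k'}e\rangle=1+O(N^3/Q)$ for every earlier event $k'$. So (8) and (9) yield

$$s_k=\psi(x)+\ell_k+O(1/N).\tag{11}$$

The constant in (11) does not grow during the induction, since only the bound $\ell_k\leqslant N$ enters it.

Suppose that $k$ is an event. If $P(x_2,\dots,x_D)\neq0$, or if $x_1=-N^3$, then $\psi(x)\geqslant N^2-N$, which contradicts (11). Hence $(x_2,\dots,x_D)$ is a zero of $P$, and in particular $x_D\geqslant1$.

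The time $k^-=k-Q$ is then also central. Its digit vector $x^-$ is obtained from $x$ by decreasing $x_1$ by one. Since $P$ does not involve $x_1$, we have $\psi(x)-\psi(x^-)=O(1/N)$. There is no event strictly between $k^-$ and $k$, so $\ell_k=\ell_{k^-}+2d_{k^-}$. Applying (11) at both times, we find

$$s_k=s_{k^-}+2d_{k^-}+O(1/N)=|s_{k^-}|+O(1/N).$$

As $s_k<0$, this forces $d_k=O(1/N)$. Using (11) once more,

$$\ell_{k+1}=\ell_k+2d_k=-\psi(x)+O(1/N)\leqslant x_D-\tfrac12+O(1/N).$$

This proves (10), and with it the "only if" part of ii).

Conversely, let $w\in E(P)$. Take an integer zero of $P$ with $x_D=w$, and put $x_1=0$. The corresponding time $k$ is central and lies in period $w$. If this period contains no event before $k$, then (10) gives $\ell_k\leqslant w-1$. Since $\|x\|^2\leqslant DN^2$, formula (11) gives $s_k\leqslant-\frac12+O(1/N)<0$. So period $w$ contains an event in either case. □

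## 6. Assembling the splitting operator

### 6.1. Switching a circuit on and off

We write $\mathbf 1$ for a vector of ones.

**Lemma 6.1.** *Let $\Psi$ be a circuit on $\mathbb R^d$. There is a circuit on $\mathbb R^{2d}\times\mathbb R^d\times\mathbb R^d$ which acts by*

$$(s\mathbf 1,y,0)\mapsto\begin{cases}(|s|\mathbf 1,\ y,\ 0)&\text{if } s\geqslant\|y\|,\\ (|s|\mathbf 1,\ \Psi(y),\ 0)&\text{if } s\leqslant-\|y\|.\end{cases}$$

*Proof.* In a plane with coordinates $(s,v)$, compose the two simple folds with normals $(1,\pm1)/\sqrt2$. The result is $I$ where $s\geqslant|v|$, and $-I$ where $s\leqslant-|v|$.

Denote the last two blocks by $y$ and $y'$. Changing the sign of the coordinate $v_i=(y_i-y_i')/\sqrt2$ exchanges $y_i$ and $y_i'$. We apply the planar map to each $v_i$, paired with its own copy of $s$ among the first $d$ copies. This leaves the two blocks unchanged in the first case and exchanges them in the second.

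We then apply $\Psi$ to the last block, and repeat the first operation with the remaining $d$ copies of $s$. The formula follows because $\Psi(0)=0$ and $\|\Psi(y)\|=\|y\|$. □

Let $(e_q)_{q\in\mathcal S}$ be the standard basis of $\mathbb R^{\mathcal S}$. We encode a configuration $(q,z)$ by

$$\mathrm{code}(q,z)=(2e_q,\dots,2e_q,\ z,\ 0)\in(\mathbb R^{\mathcal S})^{8|\mathcal L|}\times\mathbb H\times\mathbb H .$$

All codes have the same norm.

**Lemma 6.2.** *For each $a\in\mathcal I$, there is a circuit $\Psi_a$ which performs the instruction $a$ on codes.*

*Proof.* The simple fold with normal $(e_{q'}-e_q)/\sqrt2$ sends $e_q$ to $e_{q'}$ and fixes the other basis vectors. Every map $\mathcal S\to\mathcal S$ is a composition of such mergers and a permutation, so it is realized by a circuit. This settles the instructions other than $!$.

For $!$, we assign eight of the copies of $\mathbb R^{\mathcal S}$ to each letter $A$, and treat the letters in turn. In the copies assigned to $A$, we send $(A,0)$ and $(A,1)$ to $(S,1)$, and every other state to $(S,0)$. In each of these copies, the coordinate $s$ along $(e_{(S,0)}-e_{(S,1)})/\sqrt2$ is then $-\sqrt2$ if the current letter is $A$, and $\sqrt2$ otherwise.

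We apply Lemma 6.1 with $\Psi=f_A$ and these eight coordinates. It applies $f_A$ to $z$ exactly when the current letter is $A$. Since it replaces $s$ by $|s|$, it also leaves the eight copies at $2e_{(S,0)}$. □

### 6.2. From circuits to linear feasibility

**Lemma 6.3.** *Let $\Phi$ be a circuit on $\mathbb R^d$ containing $r\geqslant1$ simple folds. There exist an operator $\mathcal F$ of the form (2) on some $\mathbb R^n$ and an injective linear map $\iota:\mathbb R^d\times\mathbb R\to\mathbb R^n$ such that*

$$\mathcal F^r(\iota(x,b))=\iota(\Phi(x),b)\quad\text{whenever } b\geqslant\|x\|.$$

*Proof.* Consider the vectors $(x,b\mathbf 1)\in\mathbb R^{2d}$ with $b\geqslant\|x\|$. On them, a simple fold acting on $x$ has the form $v\mapsto O^{-1}|Ov|$ with $O$ orthogonal. To see this, take the normal of the fold as the first axis. For $i\geqslant2$, replace $x_i$ and the $i$-th copy of $b$ by the non-negative coordinates $(b\pm x_i)/\sqrt2$.

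The condition $b\geqslant\|x\|$ is preserved along the circuit. So, after an orthogonal change of coordinates $v=O_0(x,b\mathbf 1)$, the circuit consists of $r$ steps $v\mapsto O_l|v|$, $l=1,\dots,r$, with each $O_l$ orthogonal.

Let $\mathbb R^n$ consist of $r$ blocks $\mathbb R^{2d}\times\mathbb R^{2d}$, indexed modulo $r$. Let $I_lv$ and $J_lv$ be the vectors equal to $(v,-v)$ and $(v,v)$, respectively, in block $l$, and to zero elsewhere. The ranges of these maps form an orthogonal decomposition of $\mathbb R^n$.

The linear map which exchanges $J_lv$ and $I_{l+1}O_lv$, for all $l$ and $v$, is thus an orthogonal involution. It equals $R_{\mathcal A}$, where $\mathcal A$ is its fixed subspace. Since $|I_lv|=J_l|v|$, we get

$$\mathcal F(I_lv)=I_{l+1}O_l|v| .$$

We take $\iota(x,b)=I_1O_0(x,b\mathbf 1)$. □

### 6.3. Proof of Theorem 2.2

Let $\mathbb R^d$ be the space containing the codes. We define a circuit $\Phi$ on

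$$(\mathcal E^{2d})^{\mathcal I}\times\mathbb R^d\times\mathbb R^d ,$$

so that each instruction has $2d$ copies of the clock. For each $a\in\mathcal I$ in turn, $\Phi$ applies the circuit of Lemma 6.1 with $\Psi=\Psi_a$. Its $2d$ control coordinates are the coordinates along $e$ of the clocks assigned to $a$. Finally, $\Phi$ applies $U$ to every clock. This circuit does not depend on $j$.

Suppose that, for each $a$, the clocks assigned to $a$ hold a common value $u_a$. Suppose also that the last two blocks are $(y,0)$, with $\|y\|\leqslant|\langle e,u_a\rangle|$ for every $a$. Then $\Phi$ replaces each $u_a$ by $U\phi_e(u_a)$, and it applies $\Psi_a$ to $y$ precisely when $\langle e,u_a\rangle<0$.

Fix a large $j$, and take $m=m_j$, so that $K^4=N_j$. Initialize the clocks assigned to $a$ by Proposition 5.1, applied to the polynomial $P_a$ of Lemma 4.1. By part i) of that proposition, the finitely many numbers $|\langle e,u_a^k\rangle|$ are positive. Choose $\beta>0$ so that they all exceed $\beta$ times the norm of a code. We consider the $2^M$ initial points having these clock values and last two blocks

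$$\big(\beta\,\mathrm{code}((S,0),z),\ 0\big),\qquad z\in\Omega .$$

By part ii), during period $w$ the instruction at position $w$ is performed at least once, and no other instruction is performed. Nothing is performed if $w$ carries no instruction. Proposition 4.1 and homogeneity show that our $2^M$ distinct points have a common image at the end of the last period. They therefore have a common image after $Q_j^{D+1}$ iterations of $\Phi$.

Now take $\mathcal F$ and $r$ from Lemma 6.3, and use one sufficiently large value of $b$ for all these points. For every $L\geqslant rQ_j^{D+1}$, some point has at least $2^{M}$ preimages under $\mathcal F^L$, where $M=2^{m_j-1}$.

Given a large $L$, choose $j$ such that

$$rQ_j^{D+1}\leqslant L<rQ_{j+1}^{D+1}=rB^{80(D+1)(D+4)m_j}.$$

Then $M>\frac12(L/r)^{2\gamma}$, where

$$\gamma=\frac{\log2}{160(D+1)(D+4)\log B}.$$

Hence $2^M\geqslant\exp(L^\gamma)$ for all sufficiently large $L$. □

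**Remark 6.1.** The operator is fixed, but the initial points depend on $L$. By homogeneity, they can be taken in any neighborhood of the fixed point $0$. The theorem concerns the local structure of $\mathcal F^L$. It does not assert that the averaged or accelerated methods converge slowly.

## 7. Conclusion

At a degenerate fixed point, the powers of a splitting operator can have a number of folds that grows faster than every polynomial and more slowly than every exponential. This already happens for the intersection of an orthant with a subspace. In particular, Buzzi's subexponential bound cannot be replaced by a polynomial or quasi-polynomial one, even for continuous piecewise isometries.

The construction uses a large dimension, gives a very small exponent $\gamma$, and relies on specially chosen real rotation angles. We do not know whether rational data can produce the same behavior, or whether every operator (2) satisfies an upper bound $\exp(L^{\gamma'})$ with $\gamma'<1$. Non-injectivity is essential to the proof, so the corresponding question for invertible piecewise isometries is not addressed here.
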